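# Tight Equilibrium Regret for Multi-Armed Bandits with Endogenous Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bandit model of user-generated content due to Ghosh and Hummel, in which $K$ strategic agents compete for $T$ views by deciding whether to contribute and at what quality. Regret is measured against the highest possible quality $\gamma$. Their main theorem shows that UCB, run on a random subset of the contributions, has regret $o(T)$ in every symmetric equilibrium when $K\le T$. It gives no rate.

We determine the optimal rate, up to logarithmic factors, when the cost of quality $q$ grows like $(\gamma-q)^{-\alpha}$, for all $\alpha>0$, all $\gamma\in(0,1]$ and all $K\ge2$. For $K\ge T$ the rate is $\max\{\sqrt T,T^{1-1/\alpha}\}$ if $\gamma<1$ and $\max\{1,T^{1-1/\alpha}\}$ if $\gamma=1$. No mechanism does better in any symmetric equilibrium, even if it knows the costs. A single mechanism, which knows only $T$, attains the rate in every equilibrium, symmetric or not. It also has sublinear regret for arbitrary costs and arbitrary $K\ge 2$. Finally, we show that no choice of subset size allows the mechanism of Ghosh and Hummel to attain the optimal rate in general.

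## 1 Introduction

A website that hosts answers, reviews or comments finds out which of them are good by showing them to viewers and counting votes. The authors want those same views, so the rule for displaying content also affects what content gets written. Ghosh and Hummel [8] modeled this as a multi-armed bandit problem with *endogenous* arms. Each of $K$ agents may pay a cost to create an arm with a success probability of her choice, and is rewarded by the number of times that arm is played.

Their main theorem [8, Theorem 4.3] concerns the mechanism $\mathcal M_{\text{UCB-MOD}}$, which runs UCB [1] on at most $G(T)$ randomly chosen contributions. If $G(T)\to\infty$, $G(T)=o(T/\ln T)$ and $K\le T$, then every symmetric equilibrium has regret $o(T)$ against the highest possible quality $\gamma$. This leaves the size of the regret undetermined. How small can equilibrium regret be, and can a site reach that level without knowing what quality costs to produce?

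**Our contributions.** We answer both questions for costs of order $(\gamma-q)^{-\alpha}$. Let

$$h=\begin{cases}T^{-1/2}&\text{if }\gamma<1,\\ T^{-1}&\text{if }\gamma=1,\end{cases}\qquad \Delta^*(T,K)=\max\Big\{T^{-1/\alpha},\ \min\big\{h,\ (Kh/T)^{1/(\alpha+1)}\big\}\Big\}.\tag{1}$$

Every mechanism has regret $\Omega(T\Delta^*)$ in every symmetric equilibrium (Theorem 3.1). We give a mechanism $\mathcal M_{\text{SL}}$ with regret $O(T\Delta^*\ln^6T)$ in every equilibrium (Theorem 4.3). The rate $T\Delta^*$ has three regimes.

| Regime | $\gamma<1$ | $\gamma=1$ |
|---|---|---|
| Steep costs: $h^{-\alpha}\ge T$ | $T^{1-1/\alpha}$ | $T^{1-1/\alpha}$ |
| Mild costs, many agents: $h^{-\alpha}<T$ and $K\ge Th^\alpha$ | $\sqrt T$ | $1$ |
| Mild costs, few agents: $h^{-\alpha}<T$ and $K<Th^\alpha$ | $T(K/T^{3/2})^{1/(\alpha+1)}$ | $T(K/T^{2})^{1/(\alpha+1)}$ |

For arbitrary costs we prove an explicit bound (Theorem 4.1). It implies regret $o(T)$ without assuming that the equilibrium is symmetric or that $K\le T$.

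The improvement also requires a change of mechanism. When $\gamma=1$ and $K=T$, the mechanism $\mathcal M_{\text{UCB-MOD}}$ has regret $\Omega(\sqrt T)$ for every $G(T)$ (Theorem 3.2). For $\alpha<1$, the regret of $\mathcal M_{\text{SL}}$ on the same instances is $O(\ln^2T)$.

The main difficulty is that a mechanism which ignores most contributions dilutes the reward for making a good one. Our mechanism examines only $O(\ln T)$ contributions, out of possibly $\Theta(T)$. We control the dilution by studying the agent who chooses the *lowest* quality in equilibrium. She must earn enough views to cover her cost, and she must not gain by improving. These two conditions force either that few agents enter or that even her quality is close to $\gamma$.

**Related work.** The model is from [8], as is the idea of running UCB on a random subset, which in turn draws on Berry et al. [4]. Earlier models of attention-motivated contributors [7, 9] do not account for the cost of learning qualities. Liu and Ho [13] let contributors arrive sequentially and randomly drop contributions to obtain high quality in the limit. Nguyen [14] designs testing windows and cash bounties for entrants.

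Other work changes what the arms control. In Hu et al. [10], producers create new content in every period. That paper bounds effort under Hedge and EXP3 by bounding how strongly these algorithms respond to quality, and our lower bound applies similar reasoning to all mechanisms. In Esmaeili, Shin and Slivkins [5], arms modify each realized reward, and monotonicity of UCB plays a role like that of our Lemma A.1. In Kleine Buening et al. [11], arms choose click rates. We know of no earlier tight regret rates for the model of [8].

Several of our tools are borrowed. Confidence bounds based on Hellinger distance appear in [12, 18], and randomized confidence widths in [16]. Lemma 3.1 adapts Wolfowitz's sequential Cramér–Rao argument [17]. Examining the lowest bid is standard for all-pay auctions [2], and the benefit of limiting entry to a contest is well known [6, 15].

## 2 Model and Preliminaries

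We use the model of [8] with one contribution displayed per viewer.

**Content.** A contribution has a quality $q\in[0,\gamma)$, where $0<\gamma\le1$. Each time it is displayed, it independently receives a positive vote with probability $q$. There are $T$ viewers, one per period.

**Contributors.** There are $K\ge2$ agents, and $K$ may depend on $T$ in any way. (A lone agent whose contribution is always displayed would choose quality $0$.) Agents have private types, drawn independently from a distribution $\rho$ with full support on a finite set. They simultaneously decide whether to contribute and with what quality.

An agent who stays out has payoff $0$. An agent of type $\tau$ who contributes quality $q$ receives her number of displays minus $c_\tau(q)$. Each $c_\tau$ is continuous and increasing, with $c_\tau(0)>0$ and $c_\tau(q)\to\infty$ as $q\to\gamma$. We write $\bar c=\max_\tau c_\tau$.

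**Definition 2.1.** The costs have *order* $\alpha>0$ if there are constants $b_1,b_2>0$ such that $b_1(\gamma-q)^{-\alpha}\le c_\tau(q)\le b_2(\gamma-q)^{-\alpha}$ for all $\tau$ and $q$.

**Mechanism.** A mechanism displays at most one contribution in each period. It may use the set of contributors, past votes and its own randomness, but it observes neither qualities nor types. It is *anonymous* if it is invariant under relabeling the agents, as the mechanisms of [8] are.

**Solution Concept.** An *equilibrium* is a mixed Bayes–Nash equilibrium. Agent $i$ of type $\tau$ contributes with probability $\beta_{i\tau}$ and draws her quality from a distribution $F_{i\tau}$. The equilibrium is *symmetric* if these do not depend on $i$.

**Equilibrium Regret.** Let $q_t$ be the quality displayed in period $t$, with $q_t=0$ if nothing is displayed. The *strong regret* of an equilibrium is
$$R(T)=\gamma T-E\Big[\sum_{t=1}^Tq_t\Big].$$

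Throughout, $T$ is sufficiently large. The threshold on $T$ and all implied constants may depend on $\gamma$, $\rho$ and the costs, but not on $K$, the mechanism or the equilibrium.

### 2.1 Preliminaries

Fix an equilibrium. Let $a_i(q)$ be the expected number of displays that agent $i$ receives if she contributes quality $q$. This is a polynomial in $q$. Let $u_{i\tau}\ge0$ be her equilibrium payoff when her type is $\tau$, and note that $u_{i\tau}=0$ if $\beta_{i\tau}<1$.

Say that $(i,\tau)$ *plays* $q$ if $\beta_{i\tau}>0$ and $q$ lies in the support of $F_{i\tau}$. Then
$$a_i(q)\le u_{i\tau}+c_\tau(q)\quad\text{for all }q,\text{ with equality if }(i,\tau)\text{ plays }q.\tag{2}$$
In particular, a played quality has $c_\tau(q)\le T$, so the set of played qualities is compact. Since $u_{i\tau}\ge0$, (2) also gives
$$\frac{a_i(q')}{a_i(q)}\le\frac{c_\tau(q')}{c_\tau(q)}\quad\text{if }(i,\tau)\text{ plays }q\text{ and }q'\ge q.\tag{3}$$

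Every anonymous mechanism has a symmetric equilibrium, by the argument of [8, Theorem 3.1]. Qualities that cost every type more than $T$ can be discarded. What remains is a symmetric game with a compact Hausdorff strategy space and continuous payoffs, and every such game has a symmetric mixed equilibrium [3].

## 3 Limits on Equilibrium Regret

We first show that attention cannot respond very sharply to quality, whatever the mechanism. All proofs are in the appendix.

**Lemma 3.1.** *For every mechanism, all strategies of the other agents, and all $q\in(0,\gamma)$,*
$$a_i'(q)\le a_i(q)\,\min\Big\{\sqrt{\frac{T}{q(1-q)}},\ \frac Tq\Big\}.$$

Near $\gamma$, a change in quality much smaller than $h$ therefore changes attention by only a small fraction. This explains the three terms in (1):

- Nobody pays more than $T$, which gives $T^{-1/\alpha}$.
- An agent whose views barely cover her cost will not come much closer to $\gamma$ than $h$.
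- An agent can also have a surplus to protect, but in a symmetric equilibrium its size is $O(T/K)$. This gives $(Kh/T)^{1/(\alpha+1)}$.

**Theorem 3.1 (Lower bound).** *Suppose the costs have order $\alpha$. For every mechanism, even one that depends on $\gamma$, $\rho$, $K$ and the costs, every symmetric equilibrium has $R(T)=\Omega(T\Delta^*(T,K))$, and every equilibrium has $R(T)=\Omega(T\Delta^*(T,2))$.*

Since symmetric equilibria exist, no anonymous mechanism can guarantee a better rate than $T\Delta^*(T,K)$.

Next we consider $\mathcal M_{\text{UCB-MOD}}$. It selects $G(T)$ contributions at random, or all of them if there are fewer, and displays each once. It then always displays the one with the largest value of $\hat q+\sqrt{2\ln T/n}$, where $\hat q$ is the fraction of positive votes in that contribution's $n$ displays so far.

**Theorem 3.2.** *Suppose $\gamma=1$, $K=T$, and the costs have order $\alpha$. For every $G(T)\ge1$, every symmetric equilibrium of $\mathcal M_{\text{UCB-MOD}}$ has $R(T)=\Omega(\sqrt T)$.*

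On these instances $T\Delta^*=\max\{1,T^{1-1/\alpha}\}$, which is polynomially smaller than $\sqrt T$ for every $\alpha<2$.

## 4 Achieving Optimal Equilibrium Regret

Our mechanism differs from $\mathcal M_{\text{UCB-MOD}}$ in three ways. It fixes the subset size to be logarithmic. It measures quality on the arcsine scale, which adapts to the low variance of votes near quality $1$. Finally, it randomizes the confidence widths, which lets us show that improvements too small to detect are still rewarded in expectation.

### 4.1 The $\mathcal M_{\text{SL}}$ Mechanism

Let $\ell=\lceil16\ln T\rceil$ and $\phi(q)=\arcsin\sqrt q$. Let $k$ be the number of contributions, and let $\hat q_j(n)$ be the fraction of positive votes among the first $n$ votes on contribution $j$.

**Definition 4.1 ($\mathcal M_{\text{SL}}$).** Choose a uniformly random *shortlist* $S$ of $\min\{k,\ell\}$ contributions. Draw independent weights $B_j$ uniformly from $[2,26]$ for $j\in S$, and draw a uniformly random priority order on $S$. A contribution $j\in S$ that has been displayed $n$ times has index
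$$I_j(n)=\phi(\hat q_j(n))+B_j\sqrt{\ell/n},\qquad I_j(0)=\infty.$$
In each period, display the member of $S$ with the largest index, breaking ties by priority.

This mechanism is anonymous and depends on no parameter other than $T$.

Call $x=\phi(q)$ the *level* of quality $q$. Put $g=\phi(\gamma)$ and $\delta=\ell/\sqrt T$. Attention and costs as functions of the level are written $A_i(x)=a_i(\sin^2x)$, $C_\tau(x)=c_\tau(\sin^2x)$ and $\bar C=\max_\tau C_\tau$. Let $n_j$ be the total number of displays of $j$. We begin with a purely algorithmic lemma.

**Lemma 4.1.** *Fix the shortlist $S$ and its levels $x_j\in[0,g)$, and let $i\in S$.*

*(a) If $x_j\ge x_i+y$ for some $j\in S$ and $y>0$, then $E[n_i]\le800\ell/y^2$.*

*(b) If $x_i\ge x_j+60\delta$ for all other $j\in S$, then $E[n_i]\ge3T/4$.*

*(c) If $x_i\le x_j$ for all $j\in S$, then $E[n_i]\le T/|S|$.*

*(d) If $x_i\ge g-\delta$, then $E[n_i]\ge T/(1700\ell)$.*

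Now fix an equilibrium. We use the following notation.

- $\mu=E[k]$ is the expected number of contributions. The equilibrium is *crowded* if $\mu\ge2\ell+1$.
- $p_i$ is the probability that agent $i$ is shortlisted if she contributes.
- $W(x)$ is the expected number of periods in which $\phi(q_t)\le x$.
- If $\mu>0$, the *floor* $\underline x$ is the lowest level that anyone plays.

The next lemma says that when few agents enter, competition for first place keeps low quality from being displayed often.

**Lemma 4.2.** *If $x\ge0$, $r>0$ and $x+r<g$, then*
$$W(x)\le2(\mu+2)\,\bar C(x+r)+3600\,\ell^4/r^2.$$

To limit entry, we look at an agent at the floor. When her rivals are close to her in quality, she expects at most a $1/\ell$ share of a full shortlist's views, and a small improvement would win her most of them. Such near-ties therefore cannot account for much of her reward. The rest of her reward comes from exploration, and exploration is worth little if she is rarely shortlisted.

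**Lemma 4.3.** *Suppose $(i,\tau)$ plays the floor $\underline x$. Let $y\ge60\delta$ satisfy $\underline x+2y<g$.*

*(a) If the equilibrium is crowded and $C_\tau(\underline x+2y)\le\frac\ell4C_\tau(\underline x)$, then*
$$A_i(\underline x)\le\frac{2400\,p_i\ell}{y^2}\qquad\text{and}\qquad\mu\le1+\frac{2400\,\ell^2}{y^2C_\tau(\underline x)}.$$

*(b) If all agents contribute with probability $1$, then $u_{i\tau}\le2C_\tau(\underline x+2y)+2400\ell/y^2$.*

These lemmas give a bound that needs no assumption on the growth of the costs.

**Theorem 4.1 (Arbitrary costs).** *Let $0<2y<\epsilon<\gamma$, and suppose $c_\tau(q+2y)\le2c_\tau(q)$ for all $\tau$ and all $q\le\gamma-\epsilon$. For every $K\ge2$, every equilibrium of $\mathcal M_{\text{SL}}$ satisfies*
$$R(T)\le\epsilon T+O\!\left(\frac{\ell^2\,\big(\bar c(\gamma-\epsilon)+\ell^2\big)}{y^2}\right).$$
*The implied constant and the threshold on $T$ depend only on $\min_\tau c_\tau(0)$.*

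For each fixed $\epsilon$, a suitable $y$ exists by uniform continuity of $\ln c_\tau$ on $[0,\gamma-\epsilon/2]$. Hence $R(T)\le\epsilon T+O_\epsilon(\ln^4T)$. In particular, $R(T)=o(T)$ uniformly over all $K\ge2$ and all equilibria.

The bound can be sharp. For the cost $c(q)=e^{1/(\gamma-q)}$, taking $1/\epsilon=\ln T-8\ln\ln T$ and $y=\epsilon^2/8$ gives $R(T)\le(1+o(1))T/\ln T$. Every mechanism has $R(T)\ge T/\ln T$ for this cost, because nobody pays more than $T$.

### 4.2 Optimal Rates

Now suppose the costs have order $\alpha$. Let $d=1$ if $\gamma<1$ and $d=2$ if $\gamma=1$, so that $h=T^{-d/2}$ and $\delta^d=\ell^dh$. Put $\nu=d\alpha$. The identity $\sin^2g-\sin^2x=\sin(g-x)\sin(g+x)$ shows that, uniformly for $0<z\le g$,
$$\gamma-\sin^2(g-z)=\Theta(z^d),\qquad C_\tau(g-z)=\Theta(z^{-\nu}).\tag{4}$$
The mild costs of the introduction are those with $\nu<2$. For these costs, every contribution is nearly perfect.

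**Theorem 4.2.** *Suppose $\nu<2$. In every equilibrium of $\mathcal M_{\text{SL}}$, either the equilibrium is crowded or all agents contribute with probability $1$. Moreover $g-\underline x=O(\delta)$. Consequently $R(T)=O(\sqrt T\ln T)$ if $\gamma<1$, and $R(T)=O(\ln^2T)$ if $\gamma=1$.*

With few agents, the optimal gap $\Delta^*$ is smaller than any difference that $T$ votes can detect. The random weights handle this regime.

**Lemma 4.4.** *Fix a constant $L\ge1$. Suppose $|S|\ge2$, all levels in $S$ lie in $[g-L\delta,g)$, and $i$ has the lowest quality $q$ in $S$. If $T^{-3}\le\eta\le h$ and $q+\eta<\gamma$, then raising $i$'s quality to $q+\eta$ raises $E[n_i]$ by $\Omega\big(\eta T/(\ell^4h)\big)$. The implied constant and the threshold on $T$ may depend on $L$.*

We can now state the main result.

**Theorem 4.3 (Optimal equilibrium regret).** *Suppose the costs have order $\alpha>0$. For every $\gamma\in(0,1]$ and every $K\ge2$, every equilibrium of $\mathcal M_{\text{SL}}$ satisfies*
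$$R(T)=O\big(T\,\Delta^*(T,K)\,\ln^6T\big).$$

This matches the first bound of Theorem 3.1 up to the logarithmic factor. The second bound is matched too if the site may use identities. It can name two agents in advance and run $\mathcal M_{\text{SL}}$ on their contributions alone. Everyone else then stays out, and Theorem 4.3 applies with $K=2$.

## 5 Discussion

The optimal regret is limited by the available attention when costs are steep, and by the noise in the votes when costs are mild. In the second case a larger pool of anonymous agents raises the regret, since it shrinks the surplus that each agent would lose by lowering her quality. Several questions remain open.

**Logarithmic factors.** Our upper and lower bounds differ by a factor of at most $O(\ln^6T)$. We do not know how much of this a mechanism must pay for not knowing the costs.

**Other cost functions.** Theorem 4.1 covers all costs, but our general matching bounds require all types to share one order $\alpha$. The optimal rate for types of different orders is open.

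**Multiple contributions.** Ghosh and Hummel extend their $o(T)$ guarantee to pages that display several contributions at once. We have not extended our rates to that setting.

# APPENDIX

## A Proofs of Results in Main Text

We draw $T$ votes for each contribution in advance and reveal the next one whenever it is displayed. Once the votes and weights are fixed, each contribution has a fixed index sequence. The following lemma compares two runs of any rule that always displays a contribution of largest index.

**Lemma A.1.** *Consider two runs in which each $j\ne i$ has the same index sequence $I_j$, while $i$ has sequence $I$ in the first run and $I'$ in the second. Let $N,N'$ be the final counts of $i$, and let $n_j,n_j'$ be those of $j$.*

*(a) If $N'<N$, there are $j\ne i$ and $n\le N'$ such that $I'(n)\le I_j(n_j)$ and $I'(n)\le\min_{m<N}I(m)$. The second inequality is strict if both runs break ties by the same priority order.*

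*(b) If both runs use the same priority order and $I'\ge I$ pointwise, then $N'\ge N$ and $n_j'\le n_j$ for all $j\ne i$.*

*Proof.* (a) Both runs have $T$ displays, so some $j$ has $n_j'>n_j$. Let $v=\min_{m\le n_j}I_j(m)$. In the second run, $j$ is displayed at a moment when its index is $v$. At that moment $i$ has some count $n\le N'$, so $I'(n)\le v\le I_j(n_j)$.

In the first run, the index of $j$ is always at least $v$. Hence $I(m)\ge v$ for every $m<N$. Under a common priority order, the inequality $I'(n)\le v$ is strict if $i$ has priority over $j$, and the inequalities $I(m)\ge v$ are strict otherwise.

(b) If $N'<N$, part (a) gives $I'(n)<I(n)$ for some $n$, a contradiction. If we delete the displays of $i$ from either run, we obtain a prefix of the sequence that the rule would produce without $i$. The second prefix is no longer than the first, so $n_j'\le n_j$. □

**Proof of Lemma 3.1:** Let $V_1,\dots,V_T\in\{0,1\}$ be the votes drawn for $i$, let $N$ be her number of displays, and let $Y_n=\sum_{s\le n}(V_s-q)$. Conditional on all other randomness, $N$ is a bounded stopping time for these votes. Differentiating their likelihood and applying optional stopping gives
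$$q(1-q)\,a_i'(q)=E[NY_T]=E[NY_N],\qquad E[Y_N^2]=q(1-q)\,a_i(q).$$
Since $E[N^2]\le Ta_i(q)$, the Cauchy–Schwarz inequality gives $E[NY_N]\le a_i(q)\sqrt{Tq(1-q)}$. Since $Y_N\le T(1-q)$, we also have $E[NY_N]\le T(1-q)a_i(q)$. Dividing by $q(1-q)$ proves both bounds. □

**Proof of Theorem 3.1:** By Lemma 3.1, there is a constant $\Lambda$ depending only on $\gamma$ such that $a_i'\le(\Lambda/h)a_i$ on $[\gamma/2,\gamma)$. For $\gamma/2\le q'\le q<\gamma$ this gives $a_i(q')\ge a_i(q)e^{-\Lambda(q-q')/h}$, and hence
$$a_i(q)-a_i(q')\le\frac{\Lambda(q-q')}{h}\,a_i(q).\tag{5}$$

Consider a symmetric equilibrium and a quality $q=\gamma-\Delta$ played by type $\tau$. Total payoffs are at most $T$, so some agent $i$ has $u_{i\tau}\le T/(K\rho_\tau)$. By symmetry, this agent plays $q$. Since $c_\tau(q)\le T$, we have $\Delta=\Omega(T^{-1/\alpha})$.

Let $\lambda=(2b_2/b_1)^{1/\alpha}$, and suppose $\Delta\le h/(4\Lambda\lambda)$. Then $q'=\gamma-\lambda\Delta$ is at least $\gamma/2$, and $c_\tau(q')\le c_\tau(q)/2$. By (2) and (5),
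$$\frac{c_\tau(q)}2\le a_i(q)-a_i(q')\le\frac{\Lambda\lambda\Delta}h\big(u_{i\tau}+c_\tau(q)\big)\le\frac{\Lambda\lambda\Delta}{h}u_{i\tau}+\frac{c_\tau(q)}4.$$
Thus $b_1\Delta^{-\alpha}\le4\Lambda\lambda\Delta u_{i\tau}/h$, which gives $\Delta^{\alpha+1}=\Omega(Kh/T)$.

So every played quality has $\Delta=\Omega(\Delta^*(T,K))$. A period with no display has regret $\gamma\ge\gamma\Delta^*$, and the first claim follows. In an arbitrary equilibrium, apply the same argument to any $(i,\tau)$ that plays $q$, using only $u_{i\tau}\le T$. This gives the second claim. □

**Proof of Theorem 3.2:** Let $q'=1-T^{-1/2}$. We first show that $a_i(q)\le10a_i(q')$ for every $q$.

Fix a selected subset containing $i$, and fix the rivals' votes. Compare a run in which $i$ has quality $q$ with a run in which she has quality $q'$, drawing her votes independently in the two runs. Let $N$ and $N'$ be her counts. At most $T$ contributions are selected, so $N'\ge1$.

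Let $Z_n$ be the number of negative votes among her first $n$ votes in the second run. Let $\mathcal F$ be the event that $Z_n\le\sqrt{n\ln T/2}$ for all $n\le T$. If $\mathcal F$ fails, then, extending the vote sequence if necessary, $Z_{2^s}>\frac12\sqrt{2^s\ln T}$ for some $2^s<2T$. By Markov's inequality,
$$\Pr(\mathcal F\text{ fails})\le\sum_{2^s<2T}\frac{2\cdot2^{s/2}}{\sqrt{T\ln T}}\le\frac12.$$

On $\mathcal F$, her index after $n$ displays in the second run is at least $1+\frac12\sqrt{2\ln T/n}$. If also $N'<N$, Lemma A.1(a) gives
$$1+\tfrac12\sqrt{2\ln T/N'}\le1+\sqrt{2\ln T/(N-1)},$$
so $N\le4N'+1$. Thus $N\le5N'$ on $\mathcal F$. Since $\mathcal F$ is independent of $N$, we get $E[N]\le10E[N']$.

Now let type $\tau$ play $q$ in a symmetric equilibrium. As in the previous proof, some $i$ has $u_{i\tau}\le T/(K\rho_\tau)=O(1)$. By (2),
$$c_\tau(q)\le a_i(q)\le10\big(u_{i\tau}+c_\tau(q')\big)=O(T^{\alpha/2}).$$
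Hence $1-q=\Omega(T^{-1/2})$ for every played quality. □

**Proof of Lemma 4.1:** By Jensen's inequality, the Kullback–Leibler divergence between Bernoulli distributions with means $r$ and $q$ is at least
$$-2\ln\Big(\sqrt{rq}+\sqrt{(1-r)(1-q)}\Big)=-2\ln\cos\big(\phi(r)-\phi(q)\big)\ge\big(\phi(r)-\phi(q)\big)^2.$$
Call the votes *clean* if $|\phi(\hat q_j(n))-x_j|\le\sqrt{\ell/n}$ for all $j\in S$ and $1\le n\le T$. By the Chernoff bound, the votes fail to be clean with probability at most $2\ell Te^{-\ell}\le T^{-14}$.

We record two facts about clean votes. They hold for any weights in $[2,27]$, a range we will need for Lemma 4.4.

First, if $i\ne j$ and $n_j\ge2$, comparing indices at the last display of $j$ gives
$$x_i+(B_i-1)\sqrt{\ell/n_i}\le x_j+(B_j+1)\sqrt{\ell/(n_j-1)}.\tag{6}$$

Second, for any $L\ge0$,
$$x_i\ge g-L\delta\quad\Longrightarrow\quad n_i\ge\frac{T}{(L+40)^2\ell}.\tag{7}$$
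To see this, let $j$ be a most displayed contribution, so that $n_j\ge T/\ell$ and $n_j-1\ge T/(2\ell)$. If $j=i$ we are done. Otherwise (6) gives $\sqrt{\ell/n_i}\le L\delta+28\sqrt2\,\delta\le(L+40)\delta$, which is (7).

(a) On clean votes, (6) with the roles of $i$ and $j$ exchanged gives $n_i\le1+784\ell/y^2$. Since $y<2$, we get $E[n_i]\le2+784\ell/y^2\le800\ell/y^2$.

(b) By (a), the rivals together expect at most $800\ell^2/(60\delta)^2=2T/9$ displays.

(c) Lower the rivals' qualities to that of $i$, one at a time, coupling votes monotonically. By Lemma A.1(b), applied to the rival being lowered, no step decreases $n_i$. When all qualities are equal, $E[n_i]=T/|S|$ by symmetry.

(d) This follows from (7) with $L=1$, since $41^2<1700$. □

In the next two proofs, $k_{-i}$ is the number of contributors other than $i$. We write $H_i(x)$ for the probability that, if $i$ contributes, she is shortlisted and no shortlisted rival has level above $x$. This does not depend on her own quality or type. By Lemma 4.1(b),
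$$A_i(x+y)\ge\tfrac34TH_i(x)\qquad\text{whenever }y\ge60\delta\text{ and }x+y<g.\tag{8}$$

**Proof of Lemma 4.2:** Put $y=r/\ell$. If $y<60\delta$, the claimed bound exceeds $T$, so assume $y\ge60\delta$. Let $\Pi(w)$ be the probability that no member of $S$ has level above $w$. This event includes the case $S=\emptyset$. By Lemma 4.1(a), for all $w\ge0$,
$$W(w)\le T\,\Pi(w+y)+800\ell^2/y^2.\tag{9}$$

Now fix $w\ge0$ with $w+y<g$. Let $E_i$ be the event that $i$ contributes with level at most $w$, or that $i\in\{1,2\}$ and $i$ stays out. Then $\sum_i\Pr(E_i)\le\mu+2$.

By (2) and (8), every type $\tau$ satisfies $\frac34TH_i(w)\le u_{i\tau}+\bar C(w+y)$. Apply this with $i$'s realized type, multiply by the indicator of $E_i$, take expectations, and sum over $i$. An agent who stays out has payoff zero, and a contributor's payoff is at most her expected number of displays. Therefore
$$\tfrac34T\sum_i\Pr(E_i)H_i(w)\le W(w)+(\mu+2)\bar C(w+y).\tag{10}$$

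We claim that the sum on the left is at least $2\Pi(w)$. Let $\mathcal A$ be the event whose probability is $\Pi(w)$. Since agents act independently,
$$\Pr(i\text{ contributes with level}\le w)\,H_i(w)=\Pr(i\in S,\ \mathcal A).$$
An agent who joins at most one other contributor is shortlisted along with that contributor, so also
$$\Pr(i\text{ stays out})\,H_i(w)\ge\Pr(i\text{ stays out},\ k\le1,\ \mathcal A).$$
If $k\ge2$, then $|S|\ge2$. If $k\le1$, each of agents $1$ and $2$ is either in $S$ or stays out. So every outcome in $\mathcal A$ is counted at least twice, which proves the claim.

Thus $T\Pi(w)\le\frac23W(w)+\frac23(\mu+2)\bar C(w+y)$. Using this at $w+y$ in (9), we find that whenever $w+2y<g$,
$$W(w)\le\tfrac23W(w+y)+\tfrac23(\mu+2)\bar C(w+2y)+800\ell^2/y^2.$$
Apply this for $w=x,\ x+y,\ \dots,\ x+(\ell-2)y$ to obtain
$$W(x)\le(2/3)^{\ell-1}T+2(\mu+2)\bar C(x+r)+2400\ell^2/y^2.$$
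The first term is at most $1$, and the lemma follows. □

**Proof of Lemma 4.3:** Let $2\le s\le\ell$. Suppose $i$ contributes at level $\underline x$ and is shortlisted. Almost surely, all her rivals have level at least $\underline x$. One of three cases occurs.

- Fewer than $s-1$ rivals contribute. She receives at most $T$ displays.
- Some shortlisted rival has level above $\underline x+y$. She expects at most $800\ell/y^2$ displays, by Lemma 4.1(a).
- We have $|S|\ge s$, and no shortlisted rival has level above $\underline x+y$. She expects at most $T/s$ displays, by Lemma 4.1(c).

The probability of being shortlisted and in the third case is at most $H_i(\underline x+y)$. By (8), this is at most $4A_i(\underline x+2y)/(3T)$. Hence
$$A_i(\underline x)\le T\Pr(k_{-i}<s-1)+\frac{800p_i\ell}{y^2}+\frac4{3s}A_i(\underline x+2y).\tag{11}$$

(a) Take $s=\ell$. The variable $k_{-i}$ is a sum of independent indicators with mean at least $\mu-1\ge2\ell$. By the Chernoff bound, the first term of (11) is at most $Te^{-\ell/4}\le T^{-3}$. This is at most $c_\tau(0)/3\le A_i(\underline x)/3$. By (3) and the hypothesis on $C_\tau$, the last term of (11) is also at most $A_i(\underline x)/3$. This proves the first inequality.

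For the second, note that
$$p_i\le\ell\,E\Big[\frac1{k_{-i}+1}\Big]=\ell\int_0^1E[t^{k_{-i}}]\,dt\le\ell\int_0^1e^{-(\mu-1)(1-t)}dt\le\frac{\ell}{\mu-1}.$$
Combine this with the first inequality and with $C_\tau(\underline x)\le A_i(\underline x)$.

(b) Take $s=2$. The first term of (11) vanishes because $K\ge2$. By (2),
$$u_{i\tau}\le800\ell/y^2+\tfrac23\big(u_{i\tau}+C_\tau(\underline x+2y)\big),$$
which rearranges to the claim. □

The remaining proofs use two simple facts about regret:
$$R(T)=\int_0^\gamma W(\phi(q))\,dq,\qquad R(T)\le(\gamma-\sin^2\underline x)\,T+T\Pr(k=0).\tag{12}$$
In a crowded equilibrium, $T\Pr(k=0)\le Te^{-\mu}\le T^{-31}$.

**Proof of Theorem 4.1:** If $y<60\delta$, then $\ell^4/y^2=\Omega(T)$ and there is nothing to prove. So assume $y\ge60\delta$, and put $x_\epsilon=\phi(\gamma-\epsilon)$. Since $\phi'\ge1$, every $x\le x_\epsilon$ satisfies $x+2y\le\phi(\sin^2x+2y)<g$. Therefore $C_\tau(x+2y)\le2C_\tau(x)$ for all such $x$.

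If the equilibrium is crowded and $\underline x>x_\epsilon$, then (12) gives $R(T)\le\epsilon T+T^{-31}$.

In all other cases $\mu=O(\ell^2/y^2)$. This is immediate if the equilibrium is not crowded, and otherwise follows from Lemma 4.3(a). By (12) and Lemma 4.2 with $r=2y$,
$$R(T)\le\epsilon T+W(x_\epsilon)\le\epsilon T+4(\mu+2)\,\bar c(\gamma-\epsilon)+900\ell^4/y^2.\qquad\square$$

**Proof of Theorem 4.2:** By Lemma 4.1(d), every agent $i$ satisfies
$$A_i(g-\delta)\ge p_iT/(1700\ell).\tag{13}$$

First suppose the equilibrium is crowded. Let $(i,\tau)$ play the floor, and put $z=g-\underline x$. We may assume $z\ge240\delta$. With $y=z/4$, (4) gives $C_\tau(\underline x+2y)/C_\tau(\underline x)=O(1)$. So Lemma 4.3(a) applies, and $A_i(\underline x)=O(p_i\ell/z^2)$. Combining this with (13), (3) and (4) gives
$$\Omega\big((z/\delta)^2\big)\le\frac{A_i(g-\delta)}{A_i(\underline x)}\le\frac{C_\tau(g-\delta)}{C_\tau(\underline x)}\le O\big((z/\delta)^\nu\big).$$
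Since $\nu<2$, it follows that $z=O(\delta)$.

Now suppose the equilibrium is not crowded. By Jensen's inequality, every agent has
$$p_i\ge E\Big[\frac{\ell}{\ell+k_{-i}}\Big]\ge\frac\ell{\ell+\mu}\ge\frac14.$$
Also $\bar C(g-\delta)=O(T^{\nu/2})=o(T/\ell)$. By (2) and (13), $u_{i\tau}=\Omega(T/\ell)$ for all $i$ and $\tau$. In particular, all agents contribute with probability $1$.

Put $z=g-\underline x$ again. If $z\ge240\delta$, Lemma 4.3(b) with $y=z/4$ gives
$$\Omega(T/\ell)\le O(T^{\nu/2})+O(\ell/z^2).$$
Hence $z=O(\ell/\sqrt T)=O(\delta)$.

In both cases, (4) and (12) give $R(T)=O(T\delta^d)$, which is the stated bound. □

**Proof of Lemma 4.4:** Fix the rivals' weights and the priority order. Couple $i$'s votes at qualities $q$ and $q+\eta$ monotonically, and call them her *old* and *new* votes. For $B\in[2,27]$, let $N(B)$ and $N'(B)$ be her counts with weight $B$ under the old and new votes. By Lemma A.1(b), $N(B)$ is nondecreasing in $B$, and $N'(B)\ge N(B)$.

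Put
$$m_1=\frac{T}{(L+40)^2\ell},\qquad m_0=\lfloor m_1/900\rfloor.$$
Then $\sqrt{\ell/m_1}=(L+40)\delta$, and $\sqrt{\ell/m_0}$ is $\Theta(\delta)$ and at least $30(L+40)\delta$. In Steps 1 and 2, assume that $i$'s old votes and the rivals' votes are clean. By (7), every count in a run with the old votes is then at least $m_1$.

*Step 1: a large increase in weight has a large effect.* We show that
$$N(26)-N(3)\ge m_1/4.\tag{14}$$
Write $N^-=N(3)$ and $N^+=N(26)$. Fix a rival $j$, with counts $n_j^-$ and $n_j^+$ in these two runs.

Suppose (14) fails. By Lemma A.1(b), no rival gains displays when $i$'s weight rises, so $n_j^+\ge n_j^--m_1/4$. It follows that $n_j^+-1\ge n_j^-/2$. Also $N^+\le\frac54N^-\le2(N^--1)$. Applying (6) in each run gives
$$x_j-x_i+(B_j-1)\sqrt{\ell/n_j^-}\le4\sqrt{\ell/(N^--1)},$$
$$25\sqrt{\ell/N^+}\le x_j-x_i+(B_j+1)\sqrt{\ell/(n_j^+-1)}.$$
Since $x_j\ge x_i$ and $B_j+1\le3(B_j-1)$, the right side of the second inequality is at most $3\sqrt2$ times the left side of the first. Hence
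$$25\sqrt{\ell/N^+}\le12\sqrt2\,\sqrt{\ell/(N^--1)}\le24\sqrt{\ell/N^+},$$
a contradiction.

*Step 2: extra positive votes are worth a small increase in weight.* Let $D$ be the number of $i$'s first $m_0$ votes that change from negative to positive. For $m_0\le n\le T$, the new empirical mean exceeds the old one by at least $D/T$.

We have $\phi'(r)=1/\sin(2\phi(r))\ge1$. When $\gamma=1$ more is true. For $n\ge m_0$, clean votes give $\pi/2-\phi(\hat q_i(n))=O(\delta)$, so $\phi'=\Omega(1/\delta)$ above the old empirical mean. In either case there is a deterministic $\kappa=\Theta(\delta^{1-d})$ such that the new votes raise $\phi(\hat q_i(n))$ by at least $\kappa D/T$ for all $m_0\le n\le T$. Define
$$\theta=\frac{\kappa}{T\sqrt{\ell/m_0}}=\Theta\Big(\frac1{\ell^dhT}\Big),\qquad\sigma=\min\{1,\theta D\}.$$
We claim that
$$N'(B)\ge N(B+\sigma)\qquad\text{for all }B\in[2,26].\tag{15}$$

Let $I$ be $i$'s index with the old votes and weight $B+\sigma$. Let $I'$ be her index with the new votes and weight $B$. For $n\ge m_0$ we have $\sigma\sqrt{\ell/n}\le\kappa D/T$, and so $I'(n)\ge I(n)$.

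If (15) fails, Lemma A.1(a) gives a count $n$ and a rival $j$ with $I'(n)<I(n)$ and $I'(n)\le I_j(n_j)$. Here $n_j\ge m_1$ is the count of $j$ in the run with the old votes. The first inequality forces $1\le n<m_0$. The new votes dominate the old ones, so
$$I'(n)\ge x_i+\sqrt{\ell/m_0}\ge g-L\delta+30(L+40)\delta>g+27(L+40)\delta\ge I_j(n_j).$$
This contradiction proves (15).

*Step 3: averaging over the weight.* On clean votes, (14), (15) and the monotonicity of $N$ give
$$\frac1{24}\int_2^{26}\big(N'(B)-N(B)\big)\,dB\ge\frac1{24}\Big(\int_{26}^{26+\sigma}N(B)\,dB-\int_2^{2+\sigma}N(B)\,dB\Big)\ge\frac{\sigma m_1}{96}.$$
On other votes the left side is nonnegative. So the expected gain is at least $(E[\sigma]-T^{-14})\,m_1/96$.

The variable $D$ is binomial with parameters $m_0$ and $\eta$, so $E[\theta D]=\Theta\big(\eta/(\ell^{d+1}h)\big)$. Both $\theta$ and $E[\theta D]$ are at most $1$, and therefore
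$$E[(\theta D)^2]\le\theta E[\theta D]+E[\theta D]^2\le2E[\theta D].$$
Since $\min\{1,t\}\ge t-t^2/4$, we get $E[\sigma]\ge E[\theta D]/2$. This dominates $T^{-14}$ because $\eta\ge T^{-3}$. The expected gain is thus $\Omega\big(\eta T/(\ell^{d+2}h)\big)$, and $d\le2$. □

**Proof of Theorem 4.3:** We treat steep and mild costs separately.

*Case $\nu\ge2$.* Here $\alpha\ge1$ and $h\le T^{-1/\alpha}\le\Delta^*$. If the equilibrium is crowded and $g-\underline x<240\delta$, then (4) and (12) give $R(T)=O(\ell^2Th)$, which suffices.

In all other cases $\mu=O(\ell^2)$. This is immediate if the equilibrium is not crowded. If it is crowded and $z=g-\underline x\ge240\delta$, then Lemma 4.3(a) applies with $y=z/4$, by (4). It gives $\mu=O(1+\ell^2z^{\nu-2})=O(\ell^2)$.

Lemma 4.2 with $r=w/2$ now shows that, for $0<w\le g$,
$$W(g-w)=O(\ell^2w^{-\nu}+\ell^4w^{-2})=O(\ell^4w^{-\nu}).$$
By (4), this says $W(\phi(\gamma-\Delta))=O(\ell^4\Delta^{-\alpha})$. By (12),
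$$R(T)\le T^{1-1/\alpha}+O(\ell^4)\int_{T^{-1/\alpha}}^1\Delta^{-\alpha}\,d\Delta=O(\ell^5T^{1-1/\alpha}).$$

*Case $\nu<2$.* Let $(i,\tau)$ play the floor, with quality $q=\gamma-\Delta$. By Theorem 4.2, all played levels lie in $[g-L\delta,g)$ for a constant $L$, and so $\Delta=O(\ell^2h)$. The same theorem gives $T\Pr(k=0)\le T^{-31}$, and shows that $i$ has at least one rival with probability at least $1/2$.

Since $\Delta^*\ge T^{-2}$, (12) reduces the theorem to showing that $\Delta=O(\ell^6\Delta^*)$. We may assume $\Delta>T^{-2}$.

Let $\eta=\min\{\Delta/2,h\}$, so that $\eta\ge T^{-3}$ and $\eta=\Omega(\Delta/\ell^2)$. Consider the deviation of $i$ from $q$ to $q+\eta$. With probability at least $1/(2K)$, she is shortlisted together with a rival, and then Lemma 4.4 applies. Otherwise the deviation leaves her number of displays unchanged. By (2),
$$\Omega\Big(\frac{\Delta T}{K\ell^6h}\Big)\le a_i(q+\eta)-a_i(q)\le c_\tau(q+\eta)\le b_2(\Delta/2)^{-\alpha}.$$
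Hence $\Delta^{\alpha+1}=O(\ell^6Kh/T)$. Together with $\Delta=O(\ell^2h)$, this gives
$$\Delta=O\Big(\ell^6\min\big\{h,\ (Kh/T)^{1/(\alpha+1)}\big\}\Big)=O(\ell^6\Delta^*).\qquad\square$$
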